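# Exact Worst-Case Limits of List-Based Hybrid Cache Systems in Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

List-based replacement can manage a page cache built from DRAM and non-volatile memory (NVM). Existing models evaluate such a cache on a given workload. They leave open how far it can fall behind the best static placement of pages, and how much of that loss better list sizes can remove.

We study these questions in steady state under independent read requests. (1) For every choice of list sizes, we determine the worst-case factor by which the miss ratio exceeds the static optimum. (2) For large caches of fixed height, we determine which linear miss-ratio guarantees are achievable. (3) When the DRAM size and the NVM-to-DRAM size ratio both tend to infinity, and the height exceeds an explicit device-dependent threshold, we determine the best worst-case latency ratio of the flat and layered architectures. In that limit, evenly split devices need a number of lists linear in the miss-to-NVM latency gap to reach ratio 2. With uneven lists, a number logarithmic in the latency gaps suffices, at the price of slow filling.

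## I. Introduction

A hybrid page cache combines a small, fast DRAM with a larger, slower NVM. Ideally, the most popular pages sit in DRAM, the next most popular in NVM, and the rest in storage. A replacement algorithm must approximate this placement without knowing the popularities.

Ju, Li, Xu, Chen and Lui [1] extend the list-based model of Gast and Van Houdt [2] to this setting. They derive the steady state of a flat and a layered architecture, approximate it by a mean-field fixed point, and recommend numbers of lists from calculations on Zipf workloads. *We ask how good any design in their model can be when it must serve every popularity distribution.*

There are two difficulties. First, the miss ratio is a quotient of sums with exponentially many terms, and it must be maximized over workloads with arbitrarily many pages. Second, a hybrid cache has two boundaries, DRAM/NVM and NVM/storage, which compete for the same lists.

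Our contributions are the following.

- **An exact ratio for every design.** The worst-case ratio of the steady-state miss ratio to the static optimum is the maximum of an explicit rational function of one variable. For $m$ slots, a chain of $h$ equal lists has ratio $1+m/h$. The best chain of $h$ lists has ratio $\Theta(m^{1/h})$ for fixed $h$, and $\lceil\log_2(m+1)\rceil$ lists attain the minimum value 2.
- **The limit for a fixed height.** As the capacity grows, one algebraic inequality separates the achievable linear guarantees from the unachievable ones.
- **The best hybrid latency.** For large DRAM, much larger NVM and sufficient height, we give a design and a matching lower bound over all list sizes. With the latencies of [1] and flat height 6, the optimal limiting ratio is about 1.46, whereas every even split has limiting ratio above 6.4.

Section II describes the designs and §III the model. Section IV states the results and §V evaluates them. Section VI discusses earlier work and §VII concludes. The proofs are in the Appendix.

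## II. Design Choices and Issues

### A. System Architecture

The DRAM has $m_D$ slots, divided into $h_D$ nonempty lists. The NVM has $m_N$ slots, divided into $h_N$ nonempty lists. Put $m=m_D+m_N$. Each list has a *height*, and storage has height 0.

- *Flat architecture.* The NVM lists have heights $1,\dots,h_N$, and the DRAM lists have heights $1,\dots,h_D$.
- *Layered architecture.* The NVM lists have heights $1,\dots,h_N$, and the DRAM lists have heights $h_N+1,\dots,h_N+h_D$.

The height $h$ of a design is the largest height of a list. Its *profile* is $(w_1,\dots,w_h)$, where $w_t\ge1$ counts the slots of height $t$. A design is *even* if the lists within each device have equal sizes, up to rounding. Theorems 1 and 2 also cover a single device with one chain of lists.

### B. Cache Replacement Algorithm

A requested page is exchanged with a uniformly random page of the next list up, if there is one. The layered architecture is one chain of lists. In the flat architecture each device is its own chain, and a missed page enters the DRAM with a fixed probability $\alpha\in(0,1)$ and the NVM otherwise.

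### C. Design Issues

- What is the worst workload for given list sizes?
- What is the best guarantee available at a given height?
- How should the height be divided between the two boundaries?

## III. System Model

### A. Workload Model

There are $n>m$ pages. Requests are independent reads with probabilities $p_1\ge\dots\ge p_n>0$. A supremum over workloads ranges over both $n$ and $p$. The best static cache with $K$ slots has miss ratio
$$B_K=\sum_{k>K}p_k .$$

### B. Markov Model

Regard storage as $n-m$ slots of height 0, and order each list uniformly at random. A state is then a bijection $\sigma$ from pages to slots. By Theorem 1 of [1], which extends the product form of [2], both architectures have the stationary law
$$\pi(\sigma)\ \propto\ \prod_k p_k^{\,\mathrm{ht}(\sigma(k))}. \tag{1}$$
All probabilities below refer to this exact law.

### C. Performance Metrics

For $0\le c<h$, let $G_c$ be the probability that a request finds its page at height at most $c$, and let $K_c=\sum_{t>c}w_t$. Clearly $G_c\ge B_{K_c}$. The miss ratio is $M=G_0$. In a layered design, $G_{h_N}$ is the probability of missing the DRAM.

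Let $H_D$ and $H_N$ be the hit probabilities of the two devices, and $H_X$ that of the top NVM list. The average latency of [1] can be written as
$$L=T_DH_D+T_NH_N+T_MM+T_XH_X .$$
Here $T_D$ and $T_N$ are the device read times, $T_M$ is the full cost of a miss, and $T_X\ge0$ is the extra cost of a migration to DRAM. In the flat architecture $T_X=0$. We assume $0<T_D<T_N<T_M$ and define the *latency gaps*
$$\Gamma_D=T_N/T_D,\qquad \Gamma_N=T_M/T_N .$$

With the same costs, the best static placement has latency
$$L^*=T_D+(T_N-T_D)B_{m_D}+(T_M-T_N)B_m .$$
The *latency ratio* of a design is $\Lambda=\sup L/L^*$, taken over all workloads.

## IV. Worst-Case Analysis

### A. Arbitrary List Sizes

With the convention $0^0=1$, define
$$\Phi(w_1,\dots,w_h)=\max_{0\le q\le1}\ \frac{1+\sum_t w_tq^{t-1}}{1+\sum_t w_tq^{t}},\qquad \kappa_s=\frac{(s-1)^{s-1}}{s^s}.$$

**Theorem 1.** *For every design and every $0\le c<h$,*
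$$\sup_{n,\,p}\ \frac{G_c}{B_{K_c}}=\Phi(w_{c+1},\dots,w_h).$$
*In particular, $\sup M/B_m=\Phi(w_1,\dots,w_h)$.*

**Proof:** See Appendix A.

**Remarks:**

1. Taking $q=0$ gives $\Phi\ge1+w_1\ge2$. If $w_{t+1}\le(1+w_1)w_t$ for all $t$, then comparing coefficients gives $\Phi=1+w_1$. So a chain of $h$ equal lists has ratio $1+m/h$, while the sizes $1,2,4,\dots$ give ratio 2.

2. Put $W=\sum_t w_tq^t$. For $0<q<1$, the fraction equals $(q+W)/(q+qW)$, which increases with $W$. Raising a slot therefore never increases $\Phi$. In particular, a layered design never has a larger $\Phi$ than the flat design with the same lists.

3. By Remark 2, the best profile of height at most $h\le m$ is $(1,\dots,1,m-h+1)$. For fixed $h$, its ratio is $(1+o(1))(\kappa_hm)^{1/h}$ as $m\to\infty$. For the upper bound, the fraction is at most $h+mq^{h-1}/(1+mq^h)\le h+(\kappa_hm)^{1/h}$. For the lower bound, take $q^h=(h-1)/m$.

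### B. Large Caches of Fixed Height

In a large cache, the extremal workloads of Theorem 1 have very few misses. Hits also take time, so latency calls for guarantees of the form $M-B_m\le aB_m+b(1-B_m)$. These are governed by the condition
$$(h-1)^{h-1}(1-b)^{h+1}\ \le\ (h+1)^{h+1}\,ab\,(1+a)^{h-1}. \tag{$C_h$}$$

**Theorem 2.** *Fix $h\ge1$, $a>0$ and $0<b<1$.*

*(a) If $(C_h)$ holds, then every design of height $h$ satisfies, on every workload,*
$$M-B_m\le aB_m+b(1-B_m)+(1+a)\frac{m-w_h}{m}.$$

*(b) If $(C_h)$ fails, there is $\eta>0$ with the following property. For all large $m$, there is a workload on which every design of capacity $m$ and height at most $h$ has*
$$M-B_m\ge aB_m+b(1-B_m)+\eta .$$

**Proof:** See Appendix B.

**Remarks:** The last term in (a) tends to zero when the lists below height $h$ hold $o(m)$ slots. A flat design can arrange this for any division of the capacity between two large devices. The workloads in (b) have $n=O(m)$ and $\max_k p_k\le1/m$, so they meet the small-popularity assumption of the mean-field analysis in [1].

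Setting $a=b$ gives the best limiting additive loss in hit ratio. It is $1/3$ for $h=1$. As $h\to\infty$ it is asymptotic to $z/h$, where $ze^z=1/e$ and $z\approx0.278$.

Now let a hit cost 1 and a miss cost $\Gamma>1$. Having latency ratio at most $R\in(1,\Gamma)$ is exactly the guarantee with
$$a=\frac{(R-1)\Gamma}{\Gamma-1},\qquad b=\frac{R-1}{\Gamma-1}. \tag{2}$$
For these values, $(C_h)$ holds if and only if $R\ge R_h(\Gamma)$, where $R_h(\Gamma)$ is the unique root in $(1,\Gamma)$ of
$$(h-1)^{h-1}(\Gamma-R)^{h+1}=(h+1)^{h+1}\,\Gamma\,(R-1)^2(R\Gamma-1)^{h-1}. \tag{3}$$
Thus $R_h(\Gamma)$ is the best limiting latency ratio of a single device with $h$ lists. It is nonincreasing in $h$ (Lemma 3) and tends to 1. Equation (3) also gives $R_h(\Gamma)\sim(\kappa_h\kappa_{h+1}\Gamma)^{1/(h+1)}$ for fixed $h$ as $\Gamma\to\infty$, and $R_h(\Gamma)\le2$ whenever $h\ge\log_2\Gamma$.

### C. Hybrid Latency

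Let $1\le u\le h-2$. A *gated design* with parameter $u$ has one large NVM list at height $u$ and one large DRAM list at height $h$. All other lists together hold $o(m_D)$ slots. In the flat architecture we take $(h_N,h_D)=(u,h)$. In the layered architecture we take $(h_N,h_D)=(u+1,h-u-1)$. Define
$$\Lambda_h=\min_{1\le u\le h-2}\ \max\{R_u(\Gamma_N),\,R_{h-u}(\Gamma_D)\}.$$

**Theorem 3.** *Fix an architecture, its latencies, and $h\ge3$. Let $m_D\to\infty$ and $m_N/m_D\to\infty$.*

*(a) Gated designs with parameter $u$ satisfy $\limsup\Lambda\le\max\{R_u(\Gamma_N),R_{h-u}(\Gamma_D)\}$.*

*(b) Every sequence of designs of height at most $h$ satisfies $\liminf\Lambda\ge\min\{\Lambda_h,R_1(\Gamma_D)\}$. Hence, if $\Lambda_h\le R_1(\Gamma_D)$, the best latency ratio at height at most $h$ converges to $\Lambda_h$.*

*(c) Even designs with fixed $h_N$ and $h_D$ satisfy*
$$\liminf\Lambda\ge1+\frac{\Gamma_N-1}{h_N+2\sqrt{h_N\Gamma_N}} .$$
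*If they are flat, then also $\liminf\Lambda\ge1+(\Gamma_D-1)\min\{1,h_N/h_D\}$.*

**Proof:** See Appendix C.

**Remarks:** The condition in (b) holds for all large $h$, because $\Lambda_h\to1$. The optimum is the larger of the two boundary ratios, so the losses at the two boundaries do not accumulate. It is independent of the migration cost $T_X$, and the architecture enters only through $T_M$.

By (a), height $\lceil\log_2\Gamma_N\rceil+\lceil\log_2\Gamma_D\rceil+1$ suffices for limiting ratio 2. By (c), an even design needs $h_N\ge(\sqrt{2\Gamma_N-1}-\sqrt{\Gamma_N})^2$, which is about $0.17\,\Gamma_N$ for large gaps.

## V. Numerical Results and Guidelines

### A. Parameter Settings

We use the latencies of [1], in microseconds: $T_D=0.2$ and $T_N=6.7$. A miss costs $T_M=178.32$ in the flat architecture with $\alpha=0.8$, and $T_M=286$ in the layered architecture. The condition in Theorem 3(b) then holds for all $h\ge4$.

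### B. Impact of List Sizes

The table evaluates the limiting latency ratios of Theorem 3. The rows for even designs are lower bounds over all $(h_N,h_D)$ of the given height.

| Height $h$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Flat, even (at least) | 9.12 | 6.41 | 5.06 | 4.25 |
| Flat, optimal | 1.78 | 1.46 | 1.33 | 1.25 |
| Layered, even (at least) | 2.62 | 2.21 | 2.00 | 1.86 |
| Layered, optimal | 1.87 | 1.51 | 1.36 | 1.28 |

In every column, the optimum puts the large NVM list at height $h/2$.

Theorem 1 applies directly to the finite sizes $m_N=15000$ and $m_D=5000$ used in [1]. The even flat design with $(h_N,h_D)=(3,5)$ can miss up to 6001 times as often as the static optimum. A layered design with $(h_N,h_D)=(14,13)$ and sizes $1,2,4,\dots$ in each device, the last list taking the remainder, has factor exactly 2 for both cache misses and DRAM misses.

### C. Impact on Reactivity

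Small lists slow the filling of an empty cache. Under uniform requests, a page rises above height 1 with probability at most $w_1/n$ per request. Filling therefore takes at least $n(m-w_1)/w_1$ requests in expectation. Gated designs suit workloads whose popularities are unknown but stable.

## VI. Related Work

Distribution-free analysis of paging goes back to Franaszek and Wagner [3] and to Aven, Boguslavsky and Kogan [4]. We claim no novelty for the single-list cases of our formulas.

Gast and Van Houdt [2] give the product form for a chain of lists, together with upper and lower bounds on the miss ratio of a given workload. Their lower bound corresponds to putting all slots at the top height, and this idea underlies our gated designs. They also show that one slot per list is not optimal on every workload. Remark 2 shows that monotonicity in the heights does hold for the worst-case ratio. Ju et al. [1] introduce the hybrid model. Casale and Gast [5] treat trees of lists, and Allmeier and Gast [6] study mean-field accuracy. These works evaluate given workloads, whereas we optimize over all of them.

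The closest recent result is Coester's [7]. It concerns the transposition rule, where every height holds exactly one page. He proves that the expected sum of $(p_i-p_j)^+$ over pages $i$ below page $j$ is at most $p_j$. This implies the upper bound 2 of Theorem 1 in that case. We adopt his idea of charging each inversion to its less popular page. His proof uses a coefficientwise injection, while ours uses the monotone coupling of Lemmas 1 and 2, which gives the exact constant for all list sizes. Mizgerd [8] proves a polynomial-time guarantee for transposition. Kumar et al. [9] compare caching under independent requests with the offline optimum, a different benchmark.

Lemma 4 uses the stable-polynomial approach to negative dependence developed in [10].

## VII. Conclusions

In steady state under independent reads, the worst-case miss factor of any list-based cache reduces to a one-variable maximization. For large DRAM, much larger NVM and sufficient height, two large lists separated by small ones minimize the worst-case latency ratio. We have not determined the optimal latency ratio for devices of comparable size, or for the small heights excluded in Theorem 3.

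## Appendix

A *system* is a finite set of pages with positive weights $p_k$, placed in equally many slots of integer heights according to (1). The weights need not sum to 1. We use two immediate consequences of (1).

- Conditioning on the contents of some slots leaves a system on the remaining pages and slots.
- If page $i$ is $g$ levels above page $j$, exchanging them multiplies the probability of the state by $(p_j/p_i)^g$.

### A. Proof of Theorem 1

**Lemma 1.** *In a system, if slot $s'$ is at least as high as slot $s$, then the weight in $s'$ stochastically dominates the weight in $s$.*

**Proof.** Condition on all other slots. The heavier of the two remaining pages is in $s'$ with probability at least $1/2$. ∎

**Lemma 2.** *Let $R>0$ and $\varphi_t(r)=(r-R)^+r^{-t}$. If $0<r_1\le\dots\le r_g$, there is $r^*>0$ with $\varphi_t(r_t)\le\varphi_t(r^*)$ for all $1\le t\le g$.*

**Proof.** Put $\rho_1=\infty$ and $\rho_t=Rt/(t-1)$ for $t\ge2$. The function $\varphi_t$ is nondecreasing up to $\rho_t$ and nonincreasing afterwards, and $\rho_t$ decreases with $t$.

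Let $s$ be the largest index with $r_s\le\rho_s$. Take $r^*=r_g$ if $s=g$, and $r^*=\max\{r_s,\rho_{s+1}\}$ otherwise. Then $r_t\le r^*\le\rho_t$ for $t\le s$, and $\rho_t\le r^*\le r_t$ for $t>s$. ∎

**Upper bound.** Put $K=K_c$, $v_t=w_{c+t}$ and $R=\Phi(v_1,\dots,v_{h-c})$. For $r\ge1$, substituting $q=1/r$ in the definition of $\Phi$ gives $\sum_tv_t(r-R)r^{-t}\le R-1$. Since every $\varphi_t$ vanishes for $r\le R$,
$$\sum_t v_t\varphi_t(r)\le R-1\qquad\text{for all }r>0. \tag{4}$$

Call a slot, or the page in it, *high* if its height exceeds $c$, and *low* otherwise. In each state, the low pages $i\le K$ and the high pages $j>K$ are equally many. Match them, and apply $p_i\le Rp_j+(p_i-Rp_j)^+$ to each pair. This gives
$$G_c\le\sum_{j>K}\Big(p_j\Pr[j\text{ low}]+Rp_j\Pr[j\text{ high}]+E_j\Big), \tag{5}$$
where
$$E_j=\sum_{i\ne j}(p_i-Rp_j)^+\Pr[i\text{ low},\ j\text{ high}].$$

Consider a state that contributes to the $i$th term, with $j$ at height $c+t$. Here $p_i>p_j$, so its probability is at most $(p_j/p_i)^t$ times that of the state with $i$ and $j$ exchanged. For fixed $i$ and $j$, this exchange is injective. Writing $P_s$ for the weight in slot $s$, we obtain
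$$E_j\le p_j\,\mathbb E\Big[\mathbf 1\{j\text{ low}\}\sum_{s\text{ high}}\varphi_{\mathrm{ht}(s)-c}(P_s/p_j)\Big].$$

Condition on the low slot that holds $j$. By Lemma 1, the law of $P_s/p_j$ for a high slot depends only on $t=\mathrm{ht}(s)-c$ and is stochastically nondecreasing in $t$. The quantile coupling realizes these laws by random variables $r_1\le\dots\le r_{h-c}$. By linearity, the conditional expectation of the inner sum is $\mathbb E\sum_tv_t\varphi_t(r_t)$. Lemma 2 and (4) bound this by $R-1$.

Thus $E_j\le(R-1)p_j\Pr[j\text{ low}]$, and (5) gives $G_c\le RB_K$.

**Lower bound.** Take $n=m+1$. Give weight 1 to $K$ pages, weight $q\in(0,1]$ to one page, and weight $\varepsilon$ to the remaining $m-K$ pages.

As $\varepsilon\to0$, the law concentrates on the states that minimize the total height of the $\varepsilon$-pages. In these states they fill all low slots except one of height $c$. Put $W=\sum_tv_tq^t$. The page of weight $q$ occupies that slot with probability $1/(1+W)$, and otherwise a page of weight 1 does. Hence
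$$\frac{G_c}{B_K}\to\frac{q+W}{q(1+W)}=\frac{1+\sum_tv_tq^{t-1}}{1+\sum_tv_tq^t}.$$
The supremum over $q\in(0,1]$ is $R$, by continuity at 0. ∎

### B. Proof of Theorem 2

Throughout, $a>0$ and $0<b<1$. For an integer $v\ge1$ and $\theta>0$, put
$$\psi(r)=\frac{\theta r^v}{1+\theta r^v},\qquad \theta^+=\frac{a(1+a)^{v-1}}{\kappa_v},\qquad \theta^-=\frac{\kappa_{v+1}(1-b)^{v+1}}{b}.$$
Condition $(C_v)$ says exactly that $\theta^-\le\theta^+$.

**Lemma 3.** *The inequality $(1-r)\psi(r)\le ar$ holds for all $r>0$ if and only if $\theta\le\theta^+$. The inequality $(r-1)(1-\psi(r))\le br$ holds for all $r>0$ if and only if $\theta\ge\theta^-$. Moreover, $(C_v)$ implies $(C_{v+1})$.*

**Proof.** For $\lambda,\mu>0$ and an integer $s\ge1$,
$$\sup_{y>0}\,(\lambda y^{s-1}-\mu y^s)=\kappa_s\lambda^s/\mu^{s-1}.$$
The first inequality rearranges to $\theta r^{v-1}-(1+a)\theta r^v\le a$. With $y=1/r$, the second rearranges to $(1-b)y^v-y^{v+1}\le b\theta$. Both equivalences follow.

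For fixed $\theta$, increasing $v$ lowers $\psi$ on $(0,1)$ and raises it on $(1,\infty)$. This preserves both inequalities. ∎

**Lemma 4.** *Let $U$ be a nonempty proper subset of the slots of a system. Suppose that every slot of $U$ is at least $v$ levels above every slot outside $U$, and that $U$ or its complement consists of slots of one height. Put $x_k=\Pr[k\in U]$. If $(C_v)$ holds and $\theta=\theta^+$, there is $\tau>0$ such that*
$$x_k\le\psi(p_k/\tau)\ \text{ if }p_k\le\tau,\qquad x_k\ge\psi(p_k/\tau)\ \text{ if }p_k\ge\tau. \tag{6}$$
*Consequently, for every $k$,*
$$(\tau-p_k)x_k\le ap_k,\qquad (p_k-\tau)(1-x_k)\le bp_k. \tag{7}$$

**Proof.** *Step 1: the events $i\in U$ and $j\in U$ are negatively correlated for $i\ne j$.*

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two known facts.

- A partial derivative of a stable polynomial is stable or zero [11, §2].
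- If $g$ is stable with nonnegative coefficients, then $\partial_sg/g$ is nonincreasing in each variable on the positive orthant [12, §5, monotonicity of the barrier function]. By continuity, $g\,\partial_s\partial_{s'}g\le\partial_sg\,\partial_{s'}g$ at the origin.

Let $J$ be whichever of $U$ and its complement has a single height, and call that height $t_0$. Let the other heights be $t_1,t_2,\dots$, with slot counts $\beta=(\beta_1,\beta_2,\dots)$. The polynomial
$$F(z)=\prod_{k\ne i,j}\Big(p_k^{t_0}+\sum_{s\ge1}p_k^{t_s}z_s\Big)=\sum_\gamma Z(\gamma)z^\gamma$$
is stable, because each factor is. For $s,s'\ge1$ we claim that
$$Z(\beta)\,Z(\beta-\mathbf e_s-\mathbf e_{s'})\le Z(\beta-\mathbf e_s)\,Z(\beta-\mathbf e_{s'}), \tag{8}$$
where $\mathbf e_s$ is a unit vector. Put $\gamma=\beta-\mathbf e_s-\mathbf e_{s'}$. If $\gamma$ has a negative entry, the left side is zero. Otherwise apply the two facts to $g=\partial^\gamma F$. For $s\ne s'$ the factorials cancel and give (8). For $s=s'$ they give (8) with an extra factor $(\gamma_s+2)/(\gamma_s+1)>1$ on the left.

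Set $\mathbf e_0=0$. The probability that $i$ has height $t_s$ and $j$ has height $t_{s'}$ is proportional to $p_i^{t_s}p_j^{t_{s'}}Z(\beta-\mathbf e_s-\mathbf e_{s'})$. Multiply (8) by $p_i^{t_0+t_s}p_j^{t_0+t_{s'}}$ and sum over $s,s'\ge1$. This gives
$$\Pr[i,j\in J]\,\Pr[i,j\notin J]\le\Pr[i\notin J,\ j\in J]\,\Pr[i\in J,\ j\notin J].$$
Equivalently, $\delta:=x_ix_j-\Pr[i,j\in U]\ge0$.

*Step 2: the threshold.* Let $p_i\ge p_j$. Exchanging $i$ and $j$ shows that
$$x_i(1-x_j)+\delta=\Pr[i\in U,\ j\notin U]\ \ge\ (p_i/p_j)^v\big((1-x_i)x_j+\delta\big).$$
Since $\delta\ge0$, it follows that $x_i(1-x_j)\ge(p_i/p_j)^v(1-x_i)x_j$. So $x_k/((1-x_k)p_k^v)$ is a nondecreasing function of $p_k$.

Extend it to a positive, continuous, nondecreasing function $f$ on $(0,\infty)$, and choose $\tau$ with $f(\tau)\tau^v=\theta$. The odds $x_k/(1-x_k)=f(p_k)p_k^v$ are at most $\theta(p_k/\tau)^v$ when $p_k\le\tau$, and at least that when $p_k\ge\tau$. This is (6). Each inequality in (7) is trivial on one side of $\tau$, and follows from (6) and Lemma 3 on the other. ∎

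For any set $A$ of $|U|$ pages, we have $\sum_{k\in A}(1-x_k)=\sum_{k\notin A}x_k$. Therefore
$$\sum_kp_k(1-x_k)-\sum_{k\notin A}p_k=\sum_{k\in A}(p_k-\tau)(1-x_k)+\sum_{k\notin A}(\tau-p_k)x_k. \tag{9}$$

**Proof of Theorem 2(a).** Condition on the cache slots below height $h$. The remaining system has heights 0 and $h$. Let $U$ be its slots of height $h$, let $A$ be its $w_h$ most popular pages, and let $B'$ be the weight of its other pages.

The weight of $A$ is at most $1-B_m$. By (7) and (9), the conditional miss ratio is therefore at most $(1+a)B'+b(1-B_m)$. Every page counted in $B'$ has overall rank greater than $w_h$, so
$$B'\le B_{w_h}\le B_m+(m-w_h)/m .$$
Averaging over the conditioning proves (a). ∎

**Lemma 5.** *Partition the slots of a system into $K$ "upper" and $N$ "lower" slots. Suppose that $\ell$ of the upper slots are each at most $v$ levels above every lower slot. Let $K$ pages have weight 1 and $N$ pages have weight $q<1$. Let $X$ count the pages of weight 1 in lower slots, and put $\xi=\mathbb EX$. Then*
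$$\xi(\xi+1)\ge q^v(N-\xi)(\ell-\xi)^+ .$$
*In particular, let $K\to\infty$ with $q$ and $v$ fixed, $N/K\to\nu$ and $\ell/K\to\mu$. If $0<\zeta<\min\{\mu,\nu\}$ satisfies*
$$\zeta^2=q^v(\nu-\zeta)(\mu-\zeta), \tag{10}$$
*then $\liminf\xi/K\ge\zeta$, uniformly over such systems.*

**Proof.** In a state with $X=x$, exchange a page of weight 1 in one of the $\ell$ special slots with a page of weight $q$ in a lower slot. There are at least $(\ell-x)^+(N-x)$ choices, and each multiplies the probability by at least $q^v$. A state with $X=x+1$ arises in at most $(x+1)^2$ ways. Hence
$$(x+1)^2\Pr[X=x+1]\ge q^v(N-x)(\ell-x)^+\Pr[X=x].$$

Divide by $x+1$ and sum over $x$. The function $(N-x)(\ell-x)^+/(x+1)$ is convex on $[0,N]$, being a product of nonnegative, nonincreasing convex functions. Jensen's inequality gives the first claim.

A limit point $y<\zeta$ of $\xi/K$ would satisfy $y^2\ge q^v(\nu-y)(\mu-y)>\zeta^2$, which is impossible. ∎

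**Lemma 6.** *If $(C_v)$ fails, there are $q\in(0,1)$, $\nu>0$ and $0<\zeta<\min\{1,\nu\}$ that satisfy (10) with $\mu=1$, and*
$$(1-q)\zeta>b+a\nu q. \tag{11}$$

**Proof.** Choose $\theta^+<\theta<\theta^-$. By Lemma 3, there are $r<1<r'$ with
$$(1-r)\psi(r)>ar,\qquad (r'-1)(1-\psi(r'))>br' .$$
Put $q=r/r'$, $\zeta=1-\psi(r')$ and $\nu=\zeta/\psi(r)$. Then $\zeta/(1-\zeta)=1/(\theta r'^v)$ and $\zeta/(\nu-\zeta)=\theta r^v$, which gives (10). Also,
$$(r'-r)\zeta=(r'-1)\zeta+(1-r)\nu\psi(r)>br'+a\nu r .$$
Dividing by $r'$ gives (11). ∎

**Proof of Theorem 2(b).** Take $q,\nu,\zeta$ from Lemma 6 with $v=h$. Apply Lemma 5 with the cache as the upper slots, $K=\ell=m$ and $N=\lceil\nu m\rceil$. After normalizing the weights,
$$M-B_m-aB_m-b(1-B_m)=\frac{(1-q)\xi-aNq-bm}{m+Nq}.$$
By (11), this has a positive lower limit, uniformly over designs of height at most $h$. ∎

### C. Proof of Theorem 3

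**Proof of (a).** Put $v=h-u\ge2$ and $R=\max\{R_u(\Gamma_N),R_v(\Gamma_D)\}$. Write $\Delta_1=T_N-T_D$ and $\Delta_2=T_M-T_N$. All error terms below are uniform over workloads.

*Step 1: removing the small lists.* Let these lists hold $d=o(m_D)$ slots. Let the large lists have sizes $K_D$ and $K_N$. By Lemma 1, the expected popularity in a slot of a small list is at most $1/K_D$. In the layered design, the top NVM list is small. So requests to small lists, including all migrations, contribute $O(d/m_D)$ to $L$.

Condition on the contents of the small lists. Let $A_D$ be the $K_D$ most popular remaining pages, $A_N$ the next $K_N$, and $A_0$ the rest. Let $T(k)$ equal $T_D$, $T_N$ and $T_M$ on these three sets, respectively. Sums below run over the remaining pages. As in Theorem 2(a),
$$S:=\sum_kT(k)p_k\le T_D+\Delta_1B_{K_D}+\Delta_2B_{K_D+K_N}\le L^*+O(d/m_D).$$
Let $L'$ be the conditional contribution of the remaining pages to the latency. Since $L^*\ge T_D$, it suffices to prove $L'\le RS+o(1)$.

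*Step 2: one threshold per boundary.* The remaining system has heights $0,u,h$. Let $x_k$ be the probability that page $k$ has height $h$, and $y_k$ the probability that it has positive height.

Apply Lemma 4 to $x$, with exponent $v$ and the values (2) for the pair $(R_v(\Gamma_D),\Gamma_D)$. Apply it to $y$, with exponent $u$ and the values (2) for $(R_u(\Gamma_N),\Gamma_N)$. This gives thresholds $\tau_1,\tau_2$ and constants $\theta_1,\theta_2$, where the constants depend only on $u$, $h$ and the latencies.

By (9), $L'-S=\sum_k(\Delta_1e_k+\Delta_2f_k)$, where
$$e_k=\begin{cases}(p_k-\tau_1)(1-x_k),&k\in A_D,\\(\tau_1-p_k)x_k,&k\notin A_D,\end{cases}\qquad f_k=\begin{cases}(p_k-\tau_2)(1-y_k),&k\notin A_0,\\(\tau_2-p_k)y_k,&k\in A_0.\end{cases}$$
By (2) and (7),
$$\Delta_1e_k\le(R-1)T(k)p_k\ \text{ for all }k,\qquad \Delta_2f_k\le(R-1)T(k)p_k\ \text{ for }k\notin A_D .$$
Hence
$$L'-RS\le T_M\Big(\sum_{k\in A_D}f_k^++\sum_{k\notin A_D}\min\{e_k^+,f_k^+\}\Big). \tag{12}$$

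*Step 3: the right side of (12) tends to zero.* By (6), $y_k\le\max\{1,\theta_2\}\,p_k/\tau_2$. Since $\sum_ky_k=m-d$, we get $\tau_2=O(1/m)$. Also by (6),
$$(p_k-\tau_2)(1-y_k)\le\tau_2/\theta_2\quad\text{for every }k. \tag{13}$$
So the first sum in (12) is $O(m_D/m)$.

For the second sum, put $\epsilon=(m_D/m)^{1/3}$. A page with $p_k>\tau_2/\epsilon$ has $f_k^+\le\epsilon p_k/\theta_2$. This follows from (13) if $k\notin A_0$, and from $f_k\le0$ otherwise. Such pages contribute $O(\epsilon)$ in total.

For the pages $k\notin A_D$ with $p_k\le\tau_2/\epsilon$, there are two cases.

- If $\tau_1\le\tau_2/\epsilon^2$, then $\sum e_k^+\le\tau_1\sum_kx_k\le\tau_1m_D=O(\epsilon)$.
- Otherwise $p_k/\tau_1\le\epsilon$. Then (6) and $v\ge2$ give $e_k^+\le\tau_1\theta_1(p_k/\tau_1)^v\le\theta_1\epsilon p_k$, and the sum is again $O(\epsilon)$.

Since $\epsilon\to0$, this proves (a). ∎

**Proof of (b).** First consider the setting of Lemma 5, and charge 1 for a request to an upper slot and $\Gamma$ for a request to a lower slot. Before normalization, the best static cost is $K+\Gamma Nq$, and the system pays $(\Gamma-1)(1-q)\xi$ more. The ratio therefore has lower limit at least
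$$1+\frac{(\Gamma-1)(1-q)\zeta}{1+\Gamma\nu q}. \tag{14}$$
If $\mu=1$ and $1<R<R_v(\Gamma)$, Lemma 6 with the values (2) gives parameters for which (14) exceeds $R$.

Now take a sequence of designs of height at most $h$, and put $Q=\lceil\sqrt{m_Dm_N}\rceil$. Let $u$ be the height of the $Q$th highest NVM slot. It suffices to treat subsequences on which $u$ is constant.

*The storage boundary.* Take the cache as the upper slots, so that $K=m$ and $N=\lceil\nu m\rceil$. At least $m_N-Q=(1-o(1))m$ cache slots have height at most $u$. So Lemma 5 applies with exponent $u$ and $\mu=1$.

Every page has popularity at most $1/m$, and hence $H_D\le m_D/m\to0$. It follows that
$$L\ge T_N+\Delta_2M-o(1),\qquad L^*\le T_N+\Delta_2B_m .$$
By (14) with $\Gamma=\Gamma_N$, we get $\liminf\Lambda\ge R_u(\Gamma_N)$.

*The DRAM boundary.* Put $v=\max\{1,h-u\}$ and take $n=m+1$. Give weight 1 to $K=m_D$ pages, weight $q$ to $N=\lceil\nu K\rceil$ pages, and weight $\varepsilon$ to the rest. For fixed $\nu$, eventually $K+N\le Q$.

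For each design, let $\varepsilon\to0$. The first $K+N$ pages then occupy a set $V$ of $K+N$ highest slots, and conditionally on $V$ they form a system. All slots of $V$ have heights in $[u,h]$, and at most $K$ of them are in DRAM. Choose $K$ upper slots in $V$ that include all its DRAM slots. The lower slots are then in NVM, and Lemma 5 applies with $\ell=K$ and exponent $v$.

Upper slots cost at least $T_D$ and lower slots at least $T_N$, while $L^*\to(T_DK+T_NNq)/(K+Nq)$. By (14) with $\Gamma=\Gamma_D$, we get $\liminf\Lambda\ge R_v(\Gamma_D)$.

If $u\le h-2$, the two bounds together give $\liminf\Lambda\ge\Lambda_h$. If $u\ge h-1$, the second gives $\liminf\Lambda\ge R_1(\Gamma_D)$. The last assertion of (b) now follows from (a). ∎

**Proof of (c).** An even design has at least $(1/h_N-o(1))m$ slots of height 1. Repeat the storage-boundary argument with exponent 1 and $\mu=1/h_N$. Choose $\zeta$ so that $\zeta/(\mu-\zeta)=\sqrt{h_N/\Gamma_N}$, and for large $\nu$ define $q$ by (10).

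As $\nu\to\infty$, we have $q\to0$ and $\nu q\to\zeta^2/(\mu-\zeta)$. So (14) tends to
$$1+\frac{\Gamma_N-1}{1/\zeta+\Gamma_N\zeta/(\mu-\zeta)}=1+\frac{\Gamma_N-1}{h_N+2\sqrt{h_N\Gamma_N}} .$$

For a flat even design, take $n=m+1$, give weight 1 to $m_D$ pages, and let the weight of the others tend to 0. Then $L^*\to T_D$. The pages of weight 1 fill the DRAM slots above height $h_N$. The remaining fraction $\min\{1,h_N/h_D\}+o(1)$ of them is spread uniformly over the slots of height $h_N$. A fraction $1-o(1)$ of those slots is in NVM, which gives the second bound. ∎
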